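# Polynomial-Time Construction of Asymptotically Minimal Neural Networks for Random Multi-Category Real-Valued Patterns

Claude

*Autonomous unpublished manuscript*

**Keywords:** neural networks, constructive learning algorithms, network size, storage capacity, pattern classification

## Abstract

Constructive learning algorithms aim to find threshold networks of nearly minimal size. This paper determines the minimal size, and shows how to attain it, on the standard random task. That task has $\alpha N$ Gaussian patterns in $N$ dimensions with random categories of entropy $H$, where $N\to\infty$ and $\alpha$ is large. A classical counting argument shows that about $\alpha H/\ln\alpha$ neurons are necessary, whereas known constructions use a number of order $\alpha$. We give a polynomial-time algorithm that reaches zero classification errors with $(1+o(1))\,\alpha H/\ln\alpha$ neurons. The Mitchison–Durbin capacity bound is therefore attained efficiently, with its exact constant. We also prove that the *Sequential* and two-category *Tower* algorithms need $\Omega(\alpha/\ln\ln\alpha)$ neurons on this task, however their neurons are trained. Their networks thus exceed the minimum by an unbounded factor.

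## 1 Introduction

A sufficiently large network of threshold neurons can classify any finite, consistent training set. Much less is known about how small such a network can be, and about whether a small one can be found in reasonable time.

### 1.1 Networks of Threshold Logic Units

A *threshold logic unit* (TLU) outputs the sign of an affine function of its inputs, with $sgn(0)=1$. A *network* is a finite sequence of neurons. Each neuron may read the $N$ attributes of a pattern $\mathbf x$, the additional attribute $\|\mathbf x\|^2$, and the outputs of earlier neurons. We also allow *winner take all* (WTA) groups of $M$ neurons, in which a neuron outputs $1$ if its net input is strictly the largest and $-1$ otherwise.

The last $M$ neurons represent the $M$ categories. A network *fits* a training set if, on every pattern, the neuron of the correct category outputs $1$ and the other output neurons give $-1$. Its *size* is the number of its neurons, inputs excluded.

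The *random task* has $m=\lfloor\alpha N\rfloor$ independent standard Gaussian patterns in $\mathbb R^N$. Their categories are independent of each other and of the patterns. The categories have fixed probabilities $\nu_1,\ldots,\nu_M>0$, where $M\ge2$, and entropy
$$H=\sum_c\nu_c\ln(1/\nu_c).$$

### 1.2 Constructive Learning Algorithms

Algorithms such as *Tower* [Gallant, 1990], *Sequential* [Marchand *et al.*, 1990] and *Perceptron Cascade* [Burgess, 1994] add neurons until the training set is fitted. [Parekh *et al.*, 1997] extended six such algorithms to real-valued, multi-category patterns. Two of their motivations were to obtain near-minimal networks and to estimate the expected complexity of classification tasks. Their proofs guarantee only one corrected pattern per step, and they left open the design of approximately optimal training procedures.

Finding a minimal network is NP-hard in the worst case [Lin & Vitter, 1991; Blum & Rivest, 1992]. For the random task with two equally likely categories, the following is known.

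- *Counting bounds:* A single TLU stores about $2N$ patterns [Cover, 1965]. With $k$ neurons, at most about $Nk\log_2k$ patterns can be stored [Mitchison & Durbin, 1989].

- *Provable constructions:* About $\alpha$ hidden neurons suffice for patterns in general position [Baum, 1988]. The same order is obtained for ReLU neurons in [Bubeck *et al.*, 2020]. The deep threshold networks of [Vershynin, 2020; Rajput *et al.*, 2021] use a number of neurons that grows with $m$.

- *Special pattern sets:* Networks can store logarithmically many bits per weight on specially designed patterns [Maass, 1994]. They cannot do so on all sets in general position [Sontag, 1997].

- *Predictions from statistical mechanics:* A replica calculation predicts that parity machines with disjoint receptive fields meet the counting bound [Barkai *et al.*, 1990], but it supplies no algorithm. Whether a constructive algorithm can meet the bound was studied in [Biehl & Opper, 1991; West & Saad, 1998; Buhot & Gordon, 2000]. The last paper obtains a lower estimate proportional to $k$ and an upper estimate close to the counting bound.

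We know of no earlier proof, even a nonconstructive one, that $o(\alpha)$ threshold neurons fit the random task.

### 1.3 Issues in the Construction of Minimal Networks

Our main result, Theorem 2, is a polynomial-time algorithm whose networks are within a factor $1+o(1)$ of the smallest network of *any* architecture.

To reach this size with $k$ neurons, each weight must carry about $\log_2k$ useful bits. Consider the parity of the outputs of $g$ neurons. It rarely changes when the net inputs move by much less than $1/g$, and it is randomized when they move by much more. A parity of $g$ neurons therefore reads the weights at precision $1/g$. We let different patterns consult parities of different lengths over the same neurons, and we train the weights from coarse precision to fine. An entropy identity shows that asymptotically no capacity is lost.

Three ingredients come from earlier work.

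- The weight updates are a form of incremental message passing [Montanari, 2019; El Alaoui & Sellke, 2022]. The closest result is that of [Montanari & Zhou, 2024] on efficiently computable projections of Gaussian data. Lemma 1 is a variant of it, proved here by Gaussian conditioning as in [Bolthausen, 2014].
- The process that guides the updates, and its entropy identity, come from [Föllmer, 1985; Lehec, 2013]. See also [Eldan & Mikulincer, 2020].
- Spreading the load over scales resembles power allocation in superposition codes [Joseph & Barron, 2014].

The new parts are the architecture, the proof that its load is spread evenly enough to attain capacity, and the lower bound for *Sequential* and *Tower* networks.

### 1.4 Notation

Pattern $p$ and its category: $\mathbf x^p$, $y^p$
The $m\times(N-1)$ matrix of attributes $2,\ldots,N$: $X$
Projections onto a subspace $F$ and its orthogonal complement: $P_F$, $P_F^\perp$
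Standard Gaussian density and distribution function: $\varphi$, $\Phi$

*With high probability* means with probability tending to 1 as $N\to\infty$ for fixed $\alpha$. The symbols $o_P$ and $O_P$ refer to the same limit. Running time counts arithmetic operations on real numbers and Gaussian draws. We use the standard inequality
$$1-\Phi(u)\ge\varphi(u)/(1+u)\qquad(u\ge0).\tag{1}$$

Section 2 gives the counting bound. Section 3 presents and analyzes the algorithm. Section 4 treats the *Sequential* and *Tower* algorithms. Section 5 discusses consequences and open questions.

## 2 Size of a Minimal Network

The following is the argument of [Mitchison & Durbin, 1989], adapted to our networks.

**Theorem 1:**
Let $0<\epsilon<1$ and let $\alpha$ be sufficiently large. With high probability, no network of size at most $K=\lfloor(1-\epsilon)\alpha H/\ln\alpha\rfloor$ fits the random task.

**Proof:**
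Each neuron has at most $d=N+K+2$ weights. By Sauer's lemma, $m'\ge d'$ linear forms in $d'$ variables take at most $(em'/d')^{d'}$ sign vectors.

Fix the outputs of all earlier neurons on the training set. A TLU then has at most $(em/d)^d$ behaviors. A WTA group is determined by at most $mM^2$ comparisons that are linear in $Md$ weights, so it has at most $(eMm/d)^{Md}$ behaviors. The number of ways to arrange the groups does not depend on $N$. Hence, for large $\alpha$, the number of category vectors that can be fitted is at most
$$\exp\big((1+o(1))KN\ln(eM\alpha)\big)\le e^{(1-\epsilon/2)mH}.$$

By the law of large numbers, with high probability the category vector is one whose own probability is at most $e^{-(1-\epsilon/4)mH}$. The vectors of this kind that can be fitted have total probability at most $e^{-\epsilon mH/4}$. □

## 3 Multiscale Algorithm

The *Multiscale* algorithm trains a *storage layer* of $k$ TLUs and then adds $o(k)$ further neurons. Given $0<\epsilon<1$, choose $0<\eta<1/2$ such that
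$$\frac{e^{3\eta}(1+\eta)}{1-2\eta}<1+\frac\epsilon2,\qquad\text{and put}\qquad k=\Big\lceil\Big(1+\frac\epsilon2\Big)\frac{\alpha H}{\ln\alpha}\Big\rceil.\tag{2}$$
Choose an integer $r$ and a partition of $\{-1,1\}^r$ into nonempty sets $S_1,\ldots,S_M$ such that the numbers $q_c=|S_c|/2^r$ satisfy
$$\sum_c\nu_c\ln(1/q_c)\le(1+\eta)H.\tag{3}$$
The choices of $\eta$, $r$ and the sets $S_c$ do not depend on $\alpha$.

*Scales and blocks.* Let $\mathcal J$ be the set of integers $j$ with $k^\eta\le e^{\eta j/2}\le k^{1-\eta}$. Then
$$|\mathcal J|\sim 2(1-2\eta)(\ln k)/\eta\qquad(k\to\infty).\tag{4}$$
Put $g_j=\lceil e^{\eta j/2}\rceil$ and $n_j=\lfloor k/g_j\rfloor$. For each scale $j\in\mathcal J$, fix $n_j$ disjoint *blocks* of $g_j$ storage neurons, numbered modulo $n_j$. All scales use the same $k$ neurons. For large $\alpha$ we have $g_j\ge3$ and $n_j\ge r$.

*Addresses.* An *address* is a pair $a=(j,b)$ with $j\in\mathcal J$ and $b$ a residue modulo $n_j$. Divide the real line into intervals, one of Gaussian measure $1/(|\mathcal J|n_j)$ for each address. The first attribute of a pattern determines its address. The storage neurons read only the other attributes.

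*Decoding.* Let $\mathbf z\in\mathbb R^k$ be the vector of net inputs of the storage layer. For $a=(j,b)$, let $\chi_a(\mathbf z)\in\{-1,1\}^r$ list the products of the signs of $\mathbf z$ over the blocks $b+1,\ldots,b+r$ of scale $j$. The *decoded category* is the $c$ for which $\chi_a(\mathbf z)\in S_c$. A pattern with address $a$ and category $y$ has *type* $\xi=(a,y)$. It is decoded correctly exactly when $\mathbf z$ lies in
$$A_\xi=\{\mathbf z:\chi_a(\mathbf z)\in S_y\}.$$
This set is a union of orthants, and its Gaussian measure is $q_y$.

*Plans.* For $l\ge0$ put
$$s_l=e^{-\eta l},\qquad t_l=1-s_l,\qquad \Delta_l=s_l-s_{l+1}.$$
Let $\xi$ be a random type. For $0\le l\le T$, let $G_l$ be a centered Gaussian vector with covariance $\Delta_lI_k$, and let $\Gamma_l$ be a standard Gaussian vector of some finite dimension. All of these are independent.

A *plan* consists of $T$ and vectors $D_0,\ldots,D_{T-1}\in\mathbb R^k$. For each value of $\xi$, the vector $D_l$ is a polynomial in $G_0,\Gamma_0,\ldots,G_l,\Gamma_l$. Set $D_{-1}=0$ and $\sigma_{l,i}=(ED_{l,i}^2)^{1/2}$. The plan is *admissible* if

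- (P1) the random variables $D_{l,i}$ are pairwise orthogonal, and
- (P2) $\alpha\sigma_{l,i}^2\le\Delta_{l+1}$ for all $l$ and $i$.

Its *outcome* is
$$Z=\sum_{l=0}^{T}G_l+\sum_{l=0}^{T-1}D_l.$$
The algorithm uses one admissible plan, chosen in Section 3.2.3. This plan depends on $\alpha$, $\epsilon$ and $\nu$, but not on $N$ or the data.

*Moves.* The algorithm maintains subspaces $U\subset\mathbb R^{N-1}$ and $F\subset\mathbb R^m$, which it enlarges by two kinds of moves.

- A *free move* picks, by any fixed rule, a unit vector $\mathbf u\perp U$.
- A *steered move* with target $\mathbf d\in\mathbb R^m$ computes $\mathbf f=P_F^\perp\mathbf d/\|P_F^\perp\mathbf d\|$ and adds $\mathbf f$ to $F$. It then sets $\mathbf h=P_U^\perp X^{\mathsf T}\mathbf f$ and $\mathbf u=\mathbf h/\|\mathbf h\|$. If $\mathbf d$ already lies in $F$, a free move is made instead.

Either move ends by adding $\mathbf u$ to $U$. It returns $\mathbf u$ and
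$$\boldsymbol\gamma=P_F^\perp X\mathbf u+P_F\boldsymbol\zeta,$$
where $\boldsymbol\zeta\in\mathbb R^m$ is a fresh standard Gaussian vector.

### 3.1 Multi-Category Multiscale Algorithm

1. Compute the type $\xi^p$ of each pattern. Set $U=\{0\}$, $F=\{0\}$ and $\mathbf w_1=\cdots=\mathbf w_k=0$.
2. For $l=0,\ldots,T$, carry out (a)–(c) for each $i=1,\ldots,k$, and then carry out (d).

   (a) Make a steered move with target $(D^p_{l-1,i})_{p\le m}$, obtaining $\mathbf u,\boldsymbol\gamma$. Make a free move, obtaining $\mathbf u',\boldsymbol\gamma'$.

   (b) Put $\rho=\sqrt\alpha\,\sigma_{l-1,i}$ and $\rho'=\sqrt{\Delta_l-\rho^2}$. Update $\mathbf w_i\leftarrow\mathbf w_i+\rho\mathbf u+\rho'\mathbf u'$.

   (c) Set $G^p_{l,i}=\rho\gamma_p+\rho'\gamma'_p$ for each pattern $p$.

   (d) Draw $\Gamma_l^p$ for each pattern. If $l<T$, evaluate $D_l^p$ from the plan.
3. Freeze the storage weights $\mathbf w_1,\ldots,\mathbf w_k$. Add neurons that compute the decoded category.
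4. For each category, add two corrector neurons that isolate its wrongly decoded patterns.
5. Add the $M$ output neurons.

The weights for steps 3–5 are given in Section 3.2.3.

### 3.2 Convergence Proof

**Theorem 2:**
Let $0<\epsilon<1$ and let $\alpha$ be sufficiently large. With high probability, the *Multiscale* algorithm constructs a network of size at most
$$(1+\epsilon)\,\frac{\alpha H}{\ln\alpha}$$
that fits the random task. It uses $O(N^3)$ operations, where the constant depends on $\alpha$, $\epsilon$ and $\nu$.

The proof has three parts. We first show that step 2 realizes the outcome of any admissible plan. We then find an admissible plan whose outcome nearly always lies in $A_\xi$. Finally we remove the remaining errors and count the neurons.

#### 3.2.1 Training of the Storage Layer

**Lemma 1:**
Run step 2 with an admissible plan. Let $Z^p=\sum_lG_l^p+\sum_lD_l^p$, and let $\mathbf z^p$ be the final vector of net inputs for pattern $p$. Then the pairs $(\xi^p,Z^p)$ are independent copies of $(\xi,Z)$, and
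$$\frac1m\sum_p\|\mathbf z^p-Z^p\|^2=o_P(1).$$

**Proof:**
The types are independent of $X$. The algorithm sees $X$ only through the products $X\mathbf u$ and $X^{\mathsf T}\mathbf f$, and each query is determined by what was seen before. By induction and rotational invariance, conditionally on the past, the unseen part $P_F^\perp XP_U^\perp$ is a standard Gaussian map from $U^\perp$ to $F^\perp$.

Consequently every returned vector $\boldsymbol\gamma$ is standard Gaussian in $\mathbb R^m$ and independent of the past. Since $\rho^2+\rho'^2=\Delta_l$, the variables attached to different patterns are independent copies of those in the plan. This proves the first assertion.

After every move we have $X^{\mathsf T}F\subset U$. Thus, for the next vector $\mathbf u\perp U$, the vector $X\mathbf u$ is orthogonal to the old space $F$. In a steered move we also have $\mathbf f\cdot X\mathbf u=\|\mathbf h\|$. The dimensions of $U$ and $F$ are bounded independently of $N$, so $\|P_F\boldsymbol\zeta\|=O_P(1)$. With errors measured in Euclidean norm, it follows that
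$$X\mathbf u=\begin{cases}\boldsymbol\gamma+O_P(1)&\text{in a free move,}\\ \boldsymbol\gamma+\|\mathbf h\|\,\mathbf f+O_P(1)&\text{in a steered move.}\end{cases}\tag{5}$$
The vector $\mathbf h$ is standard Gaussian on $U^\perp$, so $\|\mathbf h\|=(1+o_P(1))\sqrt N$.

Consider a target $\mathbf d$ with $\sigma=\sigma_{l-1,i}>0$. The space $F$ is spanned by the earlier targets. By (P1) and the law of large numbers, the Gram matrix of the targets with positive $\sigma$, divided by $m$, tends to a positive diagonal matrix. Hence $\mathbf f=\mathbf d/(\sigma\sqrt m)+o_P(1)$, and
$$\rho\,\|\mathbf h\|\,\mathbf f=\mathbf d+o_P(\sqrt m).$$
If $\sigma=0$, then $\rho$ and $\mathbf d$ both vanish.

In both cases, (5) shows that step 2(b) adds $(G^p_{l,i}+D^p_{l-1,i})_p+o_P(\sqrt m)$ to $X\mathbf w_i$. Summing over the finitely many updates proves the lemma. □

#### 3.2.2 Construction of the Plan

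**Lemma 2:**
Let $\alpha$ be sufficiently large. For every $\delta>0$ there are an admissible plan and a random vector $Z^*$ such that $E\|Z-Z^*\|^2\le\delta$. Almost surely, $Z^*$ lies in $A_\xi$ and has no zero coordinate.

**Proof:**
*The conditioned process.* Fix a type $\xi$ with block size $g$ and category $y$, and write $q=q_y$. Let $B$ be a standard Brownian motion in $\mathbb R^k$. For $t<1$ define
$$P(t,\mathbf z)=\Pr(\mathbf z+B_{1-t}\in A_\xi),\qquad v_t=\nabla_{\mathbf z}\ln P(t,B_t).$$
Now condition on the event $B_1\in A_\xi$. Under the conditioned law the following hold [Föllmer, 1985; Lehec, 2013].

- The process $\tilde B_t=B_t-\int_0^tv_u\,du$ is a standard Brownian motion.
- The process $v_t$ is a martingale on $[0,1)$.
- The function $J(s)=E\|v_{1-s}\|^2$ satisfies
$$\int_0^1J(s)\,ds=2\ln(1/q).\tag{6}$$

Indeed, the conditioned law has density $P(t,B_t)/q$ up to time $t$, so the first fact is Girsanov's theorem. The second holds because $\nabla P(t,B_t)$ is a martingale before conditioning. The third follows from Itô's formula for $\ln P(t,B_t)$ on letting $t\to1$.

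The drift is smooth for $t<1$. By pathwise uniqueness, $B_t$ and $v_t$ are therefore functions of $\tilde B$ up to time $t$. The set $A_\xi$ is invariant, up to a null set, under reversing two coordinates of one block. This gives $v_0=0$. The function $J$ is nonincreasing, satisfies $J(1)=0$, and depends on $\xi$ only through $g$ and $y$.

*The increments.* Set $Z^*=B_1$, which has a density and lies in $A_\xi$. Define
$$G_l=\tilde B_{t_{l+1}}-\tilde B_{t_l},\qquad D_l=\int_{t_l}^1\big(v_{\min(t,t_{l+1})}-v_{t_l}\big)\,dt.$$
The law of $\tilde B$ is the same for every type, so the $G_l$ are independent of $\xi$. The $D_l$ are martingale differences. By Minkowski's inequality,
$$E\big[\|D_l\|^2\mid\xi\big]\le s_l^2\big(J(s_{l+1})-J(s_l)\big).\tag{7}$$

The sum $\sum_{l<T}D_l$ equals $\int_0^1v_{\min(t,t_T)}\,dt$. Its $L^2$ distance from $\int_0^1v_t\,dt$ is at most $\int_0^{s_T}\sqrt{J(s)}\,ds$, which tends to zero. Hence the outcome $Z$ tends to $Z^*$ in $L^2$ as $T\to\infty$.

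We verify (P1) and (P2) for these $D_l$ and afterwards replace them by polynomials.

*Condition (P1).* Variables with different $l$ are orthogonal because they are martingale differences. Now fix $l$ and $i\ne i'$. If neuron $i$ lies in none of the $r$ consulted blocks, then $D_{l,i}=0$. Otherwise, reverse coordinate $i$ together with another coordinate of its block that differs from $i'$. This preserves the conditioned law, negates $D_{l,i}$ and fixes $D_{l,i'}$. Thus $ED_{l,i}D_{l,i'}=0$.

*Condition (P2).* Fix $y$, and write $J_g$ for the function $J$ at block size $g$. Define the *load* of scale $j$ in round $l\ge0$ by
$$c_j(l)=s_l\big(J_{g_j}(s_{l+1})-J_{g_j}(s_l)\big)\ge0,$$
and put $c_j(l)=0$ for $l<0$. We have $s_l=\sum_{l'\ge l}\Delta_{l'}$ and $\Delta_l=e^\eta\Delta_{l+1}$. Together with the monotonicity of $J$ and (6), these give
$$\sum_lc_j(l)=\sum_{l\ge0}\Delta_l\,J_{g_j}(s_{l+1})\le e^\eta\int_0^1J_{g_j}(s)\,ds=2e^\eta\ln(1/q_y).\tag{8}$$

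This bounds the load of one scale over all rounds. We need to bound the load of one round over all scales. Lemma 3, proved in the appendix, states that
$$sJ_g(s)\le C\,g\sqrt s\,e^{-g\sqrt s/2},$$
and that $sJ_g(s)$ converges whenever $g\to\infty$ and $g\sqrt s$ tends to a finite positive limit.

For an integer $n$, the number $g_j\sqrt{s_{j+n}}$ lies between $e^{-\eta n/2}$ and $2e^{-\eta n/2}$, and it tends to $e^{-\eta n/2}$ as $j\to\infty$. Lemma 3 therefore has two consequences:

- the limit $c(n)=\lim_{j\to\infty}c_j(j+n)$ exists for every $n\in\mathbb Z$;
- the sequence $\sup_jc_j(j+n)$ is summable over $n\in\mathbb Z$.

By (8) and Fatou's lemma, $\sum_nc(n)\le2e^\eta\ln(1/q_y)$. As $k\to\infty$ we have $\min\mathcal J\to\infty$. Dominated convergence now gives, uniformly in $l$,
$$\sum_{j\in\mathcal J}c_j(l)\le\sum_{n\in\mathbb Z}\ \sup_{j\ge\min\mathcal J}c_j(j+n)\le2e^\eta\ln(1/q_y)+o(1).\tag{9}$$

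Given $j$ and $y$, the residue $b$ is uniform, so each block takes each of the $r$ positions with probability $1/n_j$. Coordinates within a block are exchangeable. By (7), every storage neuron $i$ therefore satisfies
$$E[D_{l,i}^2\mid j,y]\le\frac{s_l\,c_j(l)}{n_jg_j}.$$
Here $n_jg_j\ge k-g_j=(1-o(1))k$, uniformly over $\mathcal J$. Average over $j$ and $y$, and use (3), (4), (9) and $\Delta_{l+1}\ge\eta e^{-2\eta}s_l$. Uniformly in $l$ and $i$, we obtain
$$\frac{\alpha\,ED_{l,i}^2}{\Delta_{l+1}}\le(1+o(1))\,\frac{\alpha H}{k\ln k}\cdot\frac{e^{3\eta}(1+\eta)}{1-2\eta}\qquad(\alpha\to\infty).$$
Since $k\ln k\sim(1+\epsilon/2)\alpha H$, the choice (2) makes the right side less than 1 for large $\alpha$. This proves (P2) for all $T$ at once.

*Polynomial approximation.* Fix a large $T$, and split each interval $[t_l,t_{l+1}]$ with $l\le T$ into $2^R$ equal parts. The increments of $\tilde B$ over these parts are linear functions of $G_l$ and an independent standard Gaussian vector $\Gamma_l$. For each type, replace $D_{l,i}$ by its orthogonal projection onto the polynomials of degree at most $R$ in all these increments.

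This space of polynomials is preserved by coordinate reversals and by conditional expectation given the path up to any $t_l$. These operators are self-adjoint, so they commute with the projection. Hence the new $D_l$ depends only on rounds $0,\ldots,l$, is again a martingale difference, and has the same symmetries. Thus (P1) still holds. Projection does not increase norms, so (P2) still holds as well.

As $R\to\infty$, the projections converge in $L^2$ to the original variables. Taking first $T$ and then $R$ large proves the lemma. □

#### 3.2.3 Construction of the Output Layer

**Proof of Theorem 2:**
Put $\kappa=1/(4\alpha)$. The law of $Z^*$ does not depend on $\delta$, so we may choose $\theta>0$ with
$$\Pr(\min_i|Z_i^*|\le2\theta)\le\kappa.$$
Use the plan of Lemma 2 with $\delta=\kappa\theta^2$. With probability at least $1-2\kappa$, the closed ball of radius $\theta$ around $Z$ lies in the orthant of $Z^*$, and hence in $A_\xi$. By Lemma 1, at most $(2\kappa+o_P(1))m$ patterns are decoded wrongly. With high probability this number is less than $N$.

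*Decoder.* The number of addresses, which equals the number of blocks, is at most $|\mathcal J|k^{1-\eta}$. We add the following neurons.

- For each endpoint of an address interval, one TLU compares the first attribute with it.
- For each block, at most $\lceil\log_2(k+1)\rceil$ TLUs compute the binary digits of the number of outputs equal to $-1$. The most significant digit comes first, and each later TLU subtracts the digits already found. The last digit gives the parity.
- For each address $a$ and each $\omega\in\{-1,1\}^r$, one TLU tests the conjunction "the address is $a$ and $\chi_a=\omega$".

These are $O(k^{1-\eta}\ln^2k)$ neurons in total. The indicator $d_c\in\{0,1\}$ that the decoded category is $c$ is an affine function of their outputs.

*Correctors.* We use the thin slabs of [Baum, 1988]. Let $E_c$ be the set of wrongly decoded patterns of category $c$. Almost surely, any $N$ patterns are linearly independent. Since $|E_c|<N$, a Gaussian vector $\mathbf n_c$ in the orthogonal complement of $E_c$ is almost surely orthogonal to no other training pattern. Let $\beta_c$ be half the least value of $|\mathbf n_c\cdot\mathbf x^p|$ outside $E_c$. On the training set,
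$$e_c=\tfrac12\big(sgn(\mathbf n_c\cdot\mathbf x+\beta_c)-sgn(\mathbf n_c\cdot\mathbf x-\beta_c)\big)$$
is the indicator of $E_c$.

*Outputs.* Give output neuron $c$ the net input
$$d_c+2e_c-2\sum_{c'\ne c}e_{c'}-\tfrac12.\tag{10}$$
On each training pattern this is positive for the correct category and negative for all others.

The size of the network is $k+O(k^{1-\eta}\ln^2k)+3M$. For large $\alpha$ this is at most $(1+\epsilon)\alpha H/\ln\alpha$. Step 2 makes $2k(T+1)$ moves, each costing $O(N^2)$ operations. The correctors cost $O(N^3)$ operations. □

**WTA Output Strategy**

By (10), the correct output neuron is the only one with a positive net input. The same weights therefore fit the training set under the WTA strategy.

## 4 Sequential and Tower Algorithms

In a *Perceptron Cascade* network, every hidden neuron reads the inputs and all earlier hidden neurons. That topology can therefore hold the network of Theorem 2. We now show that two other topologies cannot come close to its size, whatever training procedure is used.

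### 4.1 Perceptron Trees

A *perceptron tree* is a binary decision tree whose leaves carry categories and whose internal nodes test inequalities of the form $\mathbf w\cdot\mathbf x+w'\|\mathbf x\|^2+w_0\ge0$.

A *Sequential* network assigns each training pattern the category of the first hidden neuron that fires. It thus gives a perceptron tree with one test per hidden neuron.

A two-category *Tower* network has one neuron per layer. That neuron computes $sgn(\ell(\mathbf x)+\omega o)$, where $\ell$ is affine in the attributes and $o$ is the output of the preceding layer. The result is $1$ if $\ell(\mathbf x)\ge|\omega|$, is $-1$ if $\ell(\mathbf x)<-|\omega|$, and is $sgn(\omega)\,o$ otherwise. Reading the layers from the top gives a perceptron tree with at most two tests per neuron.

### 4.2 Lower Bound Proof

**Theorem 3:**
Let $\beta=1-\max_c\nu_c$ and let $\alpha$ be sufficiently large. With high probability, no perceptron tree with at most
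$$K=\Big\lfloor\frac{\beta^2\alpha}{600\ln\ln\alpha}\Big\rfloor$$
tests fits the random task. Hence every *Sequential* network and every two-category *Tower* network that fits it exceeds the minimal size by a factor $\Omega(\ln\alpha/\ln\ln\alpha)$.

**Proof:**
We show that each test can be rounded to $O(\ln\ln\alpha)$ bits per weight. Put $L=3\sqrt{\ln\alpha}$ and $\delta=L^{-6}$.

*Outliers.* An $N\times N$ standard Gaussian matrix has norm greater than $2\sqrt N+t$ with probability at most $e^{-t^2/2}$ [Davidson & Szarek, 2001]. Take $t=2\sqrt{N\ln\alpha}$ and a union bound over the at most $(e\alpha)^N$ sets of $N$ patterns. With high probability,
$$\#\{p:|\mathbf u\cdot\mathbf x^p|>L\}<N\quad\text{for every unit vector }\mathbf u.\tag{11}$$

*Rounding.* Suppose that a tree fits the data. Pad it to exactly $K$ tests, and number them with ancestors first. We choose orthonormal vectors $\tilde{\mathbf u}_1,\ldots,\tilde{\mathbf u}_K$ in turn. Write test $i$ as
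$$\rho_i\,\mathbf u_i\cdot\mathbf x+\psi_i(\mathbf x)\ge0.$$
Here $\mathbf u_i$ is a unit vector orthogonal to $\tilde{\mathbf u}_1,\ldots,\tilde{\mathbf u}_{i-1}$. The function $\psi_i$ is a linear combination of $1$, $\|\mathbf x\|^2$ and the $\tilde{\mathbf u}_{i'}\cdot\mathbf x$ with $i'<i$. After rescaling, $\rho_i$ is 0 or 1.

Replace $\mathbf u_i$ by a nearest point $\tilde{\mathbf u}_i$ of a fixed $\delta$-net of the unit sphere of that orthogonal complement. This gives the *rounded tree*. The frame $(\tilde{\mathbf u}_1,\ldots,\tilde{\mathbf u}_K)$ belongs to a list of at most $(3/\delta)^{NK}$ frames that does not depend on the data.

Call $\mathbf x$ *doubtful* if its path in the rounded tree meets a test with $\rho_i=1$ and
$$|\tilde{\mathbf u}_i\cdot\mathbf x+\psi_i(\mathbf x)|\le L\delta.$$
Let $\mathcal B$ be the set of pairs $(\mathbf x,y)$ such that $\mathbf x$ is not doubtful and the rounded tree does not output $y$. A training pair in $\mathcal B$ must satisfy $|(\mathbf u_i-\tilde{\mathbf u}_i)\cdot\mathbf x|>L\delta$ for some $i$. By (11), at most $KN$ training pairs lie in $\mathcal B$.

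*Doubtful patterns are rare.* For a standard Gaussian variable $G$ and any real $\psi$,
$$\Pr(|G+\psi|\le L\delta)\le CL^2\delta\,\min\{\Phi(\psi),1-\Phi(\psi)\}+\alpha^{-2},\tag{12}$$
where $C$ is an absolute constant. For $|\psi|\le L$ this follows from (1). For $|\psi|>L$ the left side is at most $e^{-(L-1)^2/2}\le\alpha^{-2}$.

Let $\mathbf x$ be a fresh Gaussian pattern. Let $p_i^+$ and $p_i^-$ be the probabilities that it reaches the two children of test $i$ in the rounded tree. Consider the joint law of
$$\tilde{\mathbf u}_1\cdot\mathbf x,\ \ldots,\ \tilde{\mathbf u}_i\cdot\mathbf x,\ \|\mathbf x\|^2.$$
Subtracting $(\tilde{\mathbf u}_i\cdot\mathbf x)^2$ from the last entry changes this law by $o(1)$ in total variation as $N\to\infty$. Indeed, given the other entries, the subtraction shifts a $\chi^2_{N-i}$ variable by a fixed amount. By rotational invariance the error is the same for all frames.

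After the subtraction, $\tilde{\mathbf u}_i\cdot\mathbf x$ is independent of $\psi_i$ and of the event of reaching test $i$. By (12), test $i$ therefore makes $\mathbf x$ doubtful with probability at most
$$CL^2\delta\min(p_i^+,p_i^-)+\alpha^{-2}+o(1).$$

The entropy in bits of the leaf reached is at most $\log_2(K+1)$. By the chain rule it is at least $2\sum_i\min(p_i^+,p_i^-)$. Hence $\mathbf x$ is doubtful with probability $O(L^{-2})+K\alpha^{-2}+o(1)$, which is less than $1/4$. The category is independent of $\mathbf x$, so $\mathcal B$ has probability at least $3\beta/4$. Its frequency in the training set is at most $KN/m<\beta/4$.

*Union bound.* For a fixed frame, $\mathcal B$ is determined by the shape of the tree, its leaf categories, and at most $3K$ affine inequalities in $K+1$ fixed features. Sets of this form cut at most $m^{O(1)}$ subsets from any sample of size $m$, with an exponent that does not depend on $N$.

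We apply the Vapnik–Chervonenkis inequality [Devroye *et al.*, 1996, Theorem 12.5]. If a class cuts at most $S$ subsets from any $m$ points, then some member has frequency more than $t$ away from its probability with chance at most $8Se^{-mt^2/32}$. Taking $t=\beta/2$, the probability that (11) holds and some tree fits the data is at most
$$(3/\delta)^{NK}\,m^{O(1)}\,e^{-m\beta^2/128}.$$
For large $\alpha$ we have $\ln(3/\delta)\le4\ln\ln\alpha$, so this tends to zero. The last assertion of the theorem follows from Section 4.1 and Theorem 2. □

## 5 Summary and Discussion

The minimal size of a threshold network for the random task is $(1+o(1))\,\alpha H/\ln\alpha$, and a network of this size can be built in polynomial time. Its $k$ storage neurons hold $(1-o(1))\log_2k$ bits per weight. No training procedure, however slow, brings the *Sequential* or two-category *Tower* algorithm within a constant factor of this size.

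These results also quantify a suggestion of [Parekh *et al.*, 1997], that one multi-category network should do better than $M$ separate two-category networks. Apply Theorems 1 and 2 to each task of separating one category from the rest. For equally likely categories, the ratio of the total minimal size of the separate networks to that of a joint network tends to
$$1+\frac{(M-1)\ln\frac M{M-1}}{\ln M}.$$
This is about $1.74$ for $M=3$, and it tends to 1 as $M$ grows.

Several questions remain open.

1. We hold $\alpha$ fixed as $N$ grows, and we have not estimated how the running time depends on $\alpha$. A quantitative version of Lemma 2 might allow $\alpha$ to grow with $N$.
2. The proofs use Gaussian patterns. It is not established here that the same size is attainable for random bipolar patterns.
3. Theorem 3 does not cover the *Pyramid*, *Upstart*, *Perceptron Cascade*, *Tiling* or multi-category *Tower* algorithms. Our storage neurons are trained together. We do not know whether greedy training of one neuron at a time can attain the minimum in a richer topology.
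4. We have not shown that the order $\alpha/\ln\ln\alpha$ in Theorem 3 is attained.

## A Appendix

### A.1 Scaling of Parity Blocks

Fix a category, with set $S\subset\{-1,1\}^r$ and $q=|S|/2^r$. Let $J_g$ be as in Section 3.2.2.

**Lemma 3:**
There is a constant $C$, depending only on $r$ and $q$, such that
$$sJ_g(s)\le C\,g\sqrt s\,e^{-g\sqrt s/2}\qquad(g\ge3,\ 0<s\le1).$$
Moreover, if $g\to\infty$ and $g\sqrt s\to\lambda\in(0,\infty)$, then $sJ_g(s)$ converges.

**Proof:**
All expectations below are taken before conditioning. Put $u_i=B_{1-s,i}/\sqrt s$. These are independent centered Gaussian variables of variance $(1-s)/s$. Let $\tau(u)=2\Phi(u)-1$, so that $\tau(u_i)$ is the conditional mean of $sgn(B_{1,i})$.

Number the consulted blocks $1,\ldots,r$, and let $\mu_b$ be the product of the $\tau(u_i)$ over block $b$. Writing $P=P(1-s,B_{1-s})$, we have
$$P=\sum_{\omega\in S}\prod_{b=1}^r\frac{1+\omega_b\mu_b}2,\qquad sJ_g(s)=\frac1q\sum_iE\,\frac{(\partial P/\partial u_i)^2}{P}.\tag{13}$$

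Fix $i$ in block $b$ and write $\mu_b=\tau(u_i)\mu_b'$. As a function of $\tau(u_i)\in[-1,1]$, the quantity $P$ is affine with values in $[0,1]$. Its slope $\kappa$ satisfies
$$|\kappa|\le|\mu_b'|\qquad\text{and}\qquad P\ge|\kappa|\,(1-|\tau(u_i)|).$$
Together with (1), this gives
$$R_i:=\frac{(\partial P/\partial u_i)^2}P=\frac{\kappa^2\tau'(u_i)^2}P\le|\kappa|\,h(u_i),\qquad h(u)=2(1+|u|)\varphi(u).\tag{14}$$

The function $h$ is bounded and integrable, so $Eh(u_i)\le C'\sqrt s$ for all $s\in(0,1]$. The formula for the correlation of Gaussian signs gives
$$E|\tau(u_i)|=E\big[sgn(B_{1-s,i})\,sgn(B_{1,i})\big]=1-\frac2\pi\arcsin\sqrt s\le1-\frac{\sqrt s}2.$$
By independence, $ER_i\le C'\sqrt s\,(1-\sqrt s/2)^{g-1}$. Summing over the $rg$ consulted coordinates proves the bound.

For the limit, let $\varphi_s$ be the density of $u_i$. When $g\sqrt s\to\lambda$, the functions $g\varphi_s$ are uniformly bounded and tend pointwise to $\lambda/\sqrt{2\pi}$. The odd moments of $\mu_b$ vanish. Its even moments satisfy
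$$E\mu_b^{2n}=\Big(1-\int(1-\tau^{2n})\,\varphi_s\,du\Big)^g\longrightarrow\exp\Big(-\frac\lambda{\sqrt{2\pi}}\int(1-\tau^{2n})\,du\Big).$$
The same holds for $\mu_b'$. The variables $\mu_b'$ and $(\mu_{b'})_{b'\ne b}$ are bounded and independent, so they converge jointly in law. They are also independent of $u_i$.

For fixed $u_i=u$, regard $R_i$ as a function of these $r$ variables on $[-1,1]^r$, with value zero where $P=0$. It is continuous, because $P=0$ forces $\kappa=0$ and (14) applies. It is bounded by $h(u)$. Hence $E[R_i\mid u_i=u]$ converges for every $u$. By dominated convergence, so does
$$g\,ER_i=\int g\varphi_s(u)\,E[R_i\mid u_i=u]\,du.$$
Summing over the $r$ blocks in (13) completes the proof. □
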